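\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ce}{c_{\mathrm{eff}}}
\newcommand{\Rs}{\mathcal R^*_T}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\clip}{clip}

\title{The Price of a Random Hiring Delay:\\ Minimax Regret for Sequential Hiring\\ with Arbitrary Productivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

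\begin{document}
\maketitle

\begin{abstract}
We study a firm that employs $m$ of $k$ workers for $T$ periods. Each replacement costs $c\ge0$, cannot be cancelled, and takes effect after an independent random delay $D$ whose law is known. Worker outputs form an arbitrary bounded sequence fixed in advance. We show that the delay acts as an additional replacement fee of $\E[\min(D,T)^2]/T$, which can be far smaller than its mean. For one position and any common delay law, we determine the minimax regret up to logarithmic factors, uniformly in all parameters. For teams of fixed size in a fixed pool, with worker-specific laws of finite mean, we determine its dependence on the horizon up to logarithmic factors. In particular, if $c=0$ and the heaviest delay tail is of order $u^{-\alpha}$ with $\alpha>1$, the minimax regret is $\tilde\Theta(T^{\max\{1/2,\,1-\alpha/3\}})$. A hiring delay thus interpolates between a switching cost and a feedback delay, with a phase transition at the $3/2$ moment. The policy that attains these rates corrects its selection probabilities for delays that could have occurred, using weights obtained from a renewal equation.
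\end{abstract}

\noindent{\it Keywords:} hiring, action delay, adversarial bandit, switching cost, heavy tails, minimax regret.

\section{Introduction}
A firm that relies on contingent labor learns about workers by employing them, and it cannot act at once on what it learns. A newly booked worker starts after a random wait, and the incumbent stays until then. \citet{lee} introduced a multi-play bandit model of this situation, allowing any delay law with finite mean. For i.i.d.\ outputs they give a policy with leading regret $\tilde O(\sqrt{mkT})$. Their bounds treat the mean delay $\bar\omega$ as a second replacement fee, through the sum $\bar\omega+c$. They also argue that a delay in actions is a different phenomenon from a delay in feedback.

With i.i.d.\ outputs, all of these frictions leave the $\sqrt T$ rate intact, so the rate cannot tell them apart. Once productivity may change over time, they separate. A fixed switching fee raises the minimax regret to about $T^{2/3}$ \citep{ddkp}, whereas a feedback delay of finite mean leaves it at $\sqrt T$ \citep{zs}. This raises the question we address: what does a random hiring delay cost a firm that cannot rely on stationary productivity?

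The answer is neither of the two known rates. It depends on the tail of the delay, through a single truncated moment.

\subsection{Motivation for the Modeling Framework}
{\bf Changing productivity.} Workers gain experience, tire, and are assigned different tasks. We therefore impose no statistical model on outputs, and compare the firm with the best fixed team in hindsight.

{\bf Occasional long waits.} Most bookings may be filled quickly while a few wait for another contract to end. Under stationarity the firm can stop replacing once it has learned enough. Under changing productivity it must keep testing, and every test risks a long period in which it cannot respond.

\subsection{Main contributions}
{\bf Minimax rates.} Suppose that delays are independent and that their laws are known. Define the \emph{effective replacement cost}
\[
\ce=c+\frac{\E[(D\wedge T)^2]}{T},\qquad D\wedge T:=\min\{D,T\}.
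\]
For one position and any common delay law, the minimax regret is, up to logarithmic factors,
\[
\min\Big\{T,\ \sqrt{kT\,(1+\E[D\wedge T])}+(k\,\ce)^{1/3}T^{2/3}\Big\}.
\]
For fixed $m<k$, fixed $c$, and worker-specific laws of bounded mean, it is $\tilde\Theta(\sqrt T+\ce^{1/3}T^{2/3})$, where $\ce$ uses the worker with the largest truncated second moment. Here $\tilde\Theta$ hides logarithmic factors. With $c=0$ and fixed laws of finite mean, regret $T^{1/2+o(1)}$ is attainable exactly when every delay has finite moments of all orders below $3/2$. Thus a finite mean is not sufficient, and a finite variance is not necessary.

{\bf Methodological contributions.} The main difficulty lies in the upper bound. An adversary might hope to profit from every long wait, and we show that it can be held to the profit from a single change in productivity. The argument has three parts.

First, we prove a renewal identity that rewrites the expected regret over all periods as a sum over the periods in which no replacement is pending. The price is that past decisions reappear with small signed weights. Second, the policy subtracts these lagged terms from its selection probabilities, which cancels them. Third, this subtraction must leave a valid probability vector, so the underlying learner must never drop a worker too abruptly. We enforce this by mixing in past iterates, and show that the mixing changes the regret only by a constant factor.

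The closest work is \citet{lee}, whose replacement protocol we use. Their outputs are i.i.d.\ and their policy needs only a bound on the mean delay. We allow arbitrary outputs and require the delay laws to be known.

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:model} states the model. Section~\ref{sec:alg} describes the policy, Section~\ref{sec:thm} gives the guarantees, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Literature Review}\label{sec:lit}
\subsection{Learning-Based Hiring}
\citet{arlotto} study retention when a firm learns about heterogeneous employees in a Bayesian model. \citet{aht} treat multi-play stochastic bandits with switching costs, and \citet{lee} add random replacement delays. The lower bounds in the last paper come from the frictionless problem and do not involve the delay.

\subsection{Multi-Armed Bandit Learning}
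{\bf Bandits with replacement costs.} The adversarial bandit has minimax regret $\tilde\Theta(\sqrt{kT})$ \citep{auer}. With unit switching costs, blocking gives $\tilde O(k^{1/3}T^{2/3})$ \citep{adt}. \citet{ddkp} prove a nearly matching lower bound, and \citet{gan} determines the logarithmic factor. Our lower bounds use the multi-scale random walk of \citet{ddkp}, together with a new argument that converts delays into fees.

{\bf Bandits with delays.} For delayed feedback, regret is controlled by the sum of the delays \citep{cgmm,zs}. \citet{composite} obtain $\tilde\Theta(\sqrt{(d+1)kT})$ when the loss of an action is spread anonymously over the next $d$ rounds, for a known bound $d$. This has the same form as our rate for a deterministic delay. Like them, we take the idea of randomly timed updates from \citet{dhk}.

{\bf Bandits with persistent actions.} Lock-up periods \citep{lockup} and erased actions \citep{hanna} have been studied for stochastic rewards. \citet{kash} analyze slowly changing adversarial learners with sticky actions as a tool for discounted Markov decision processes. We know of no earlier minimax rate for adversarial bandits under general random action delays.

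{\bf Algorithmic ingredients.} We use the implicit-exploration estimator of \citet{kocak} and \citet{neu}. We also use mixing of past posteriors, which \citet{bw} introduced to track recurring experts; see also \citet{kaw}. Here the mixing serves to keep a correction feasible.

\section{Problem Formulation}\label{sec:model}
\subsection{Delayed Replacement Model}
Let $1\le m<k$ and $T\ge2$, and let $A_0\subset[k]$ be an initial workforce of size $m$. The outputs $X_t^{(i)}\in[0,1]$ are fixed before the first period. We work with the losses $\ell_t(i)=1-X_t^{(i)}$. Each worker $j$ has a delay law $P_j$ on $\{0,1,2,\dots\}$. Period $t$ has four steps.
\begin{enumerate}
\item The firm initiates a set $R_t$ of replacements $(i,j)$, with $i\in A_{t-1}$ and $j\notin A_{t-1}$, and pays $c\ge0$ for each. No worker may belong to two replacements that have not yet taken effect.
\item Each new replacement $(i,j)$ draws an independent delay $D\sim P_j$ and is due in period $t+D$. It cannot be cancelled.
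\item The replacements due in period $t$ take effect, which gives the active workforce $A_t$.
\item The firm receives and observes $X_t^{(i)}$ for each $i\in A_t$.
\end{enumerate}
The firm knows $T$, $c$ and the laws $P_j$. In the \emph{uncommitted variant}, it requests only the incoming worker $j$, has at most one pending request per worker, and chooses whom to release when $j$ arrives.

\subsection{Objective}
The regret of a policy on a given loss sequence is
\[
\Regret(T)=\E\sum_{t=1}^T\Big(\sum_{i\in A_t}\ell_t(i)+c|R_t|\Big)-\min_{|A|=m}\sum_{t=1}^T\sum_{i\in A}\ell_t(i).
\]
The minimax regret $\Rs$ is the infimum over policies of the supremum over loss sequences. For $D\sim P$, put
\[
\omega_T(P)=\E[D\wedge T],\qquad V_T(P)=\E[(D\wedge T)^2],\qquad \ce=c+\max_jV_T(P_j)/T .
\]

\section{DC-MD: A Delay-Compensating Policy}\label{sec:alg}
We call the policy \emph{Delay-Compensating Mirror Descent} (DC-MD). We describe it for a common delay law $P$. Remark~\ref{rem:het} covers worker-specific laws.

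\subsection{Learning Cycles}
Let $\mathcal X=\{x\in[0,1]^k:\sum_ix(i)=m\}$. For any $x\in\mathcal X$, systematic sampling draws an $m$-set that contains each $i$ with probability $x(i)$ \citep{madow}. In cycle $n$ the firm employs a team $U_n$ drawn with marginals $x_n$.

A \emph{transition} from $U_n$ to $U_{n+1}$ pairs the leaving workers with the entering workers and pairs each retained worker with herself. We call these $m$ pairs \emph{seats}. The firm initiates the actual replacements and simulates an independent delay from $P$ for every retained seat. The transition ends when all $m$ delays have elapsed. Its length is therefore independent of the teams. Capping delays at $T$ changes nothing within the horizon, so this length is distributed as
\[
\bar D=T\wedge\max\{D_1,\dots,D_m\}.
\]
Write $\omega_1=\E\bar D\le m\,\omega_T(P)$ and $\omega_2=\E\bar D^2\le m\,V_T(P)$.

A period is \emph{settled} if, after step 3, no transition is under way. At the end of each settled period, an independent coin declares it a \emph{review} with probability $\lambda$. A review in period $t$ starts a transition in period $t+1$, and the next settled period is $t+1+\bar D$. The policy learns only at reviews. We write $z_t=x_n$, where $U_n$ is the last team whose transition has ended by period $t$.

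The policy begins with a transition to a team $U_1$ with marginals $x_1=(m/k)\one$. It then resets its clock so that the first settled period is period $1$.

\begin{remark}[Worker-specific laws]\label{rem:het}
Before requesting worker $j$, the firm waits for a simulated time $\sum_{j'\ne j}D_{j'}$, with independent $D_{j'}\sim P_{j'}$. Every seat then has the delay law $P=P_1*\dots*P_k$, whoever enters it. This law satisfies $\omega_T(P)\le\sum_j\omega_T(P_j)$ and $V_T(P)\le k\sum_jV_T(P_j)$.
\end{remark}

\subsection{Compensation Weights}
Let $a(u)$ be the probability that period $s+u$ is settled, given that period $s$ is. A period is unsettled exactly when the transition from one earlier review covers it. Hence
\begin{equation}\label{eq:renewal}
a(u)+\sum_{j=1}^uw_j\,a(u-j)=1,\qquad w_j:=\lambda\Pp(\bar D\ge j).
\end{equation}
For $1\le u\le T$, define the compensation weights and their nonincreasing envelope by
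\[
b_u=\frac1{a(u)}-\frac1{a(u-1)},\qquad \bar b_u=\max_{u\le s\le T}|b_s|.
\]
Both are set to zero for $u>T$. The parameters of the policy are
\begin{gather*}
\lambda=\min\Big\{\frac{2^{-11}}{1+\omega_1},\Big(\frac{kT}{m(\omega_2+cT)^2}\Big)^{1/3}\Big\},\qquad
H=\Big\lceil\sqrt{\frac{kT}{m\lambda}}+512\lambda\omega_2\Big\rceil,\\
\Lambda=8\log(kT),\qquad \eta=\frac1{8\lambda H},\qquad \gamma=\Lambda\eta,\qquad
\beta_u=\frac{128\,\bar b_u}{H},\qquad \beta=\sum_{u\ge1}\beta_u .
\end{gather*}
We read $1/0$ as $\infty$. If $\lambda<1/T$, the policy simply keeps $A_0$.

\subsection{Reference Update}
The policy maintains a \emph{reference point} $\pi_t\in\mathcal X\cap(0,1)^k$. For $t\le1$ we set $\pi_t=z_t=x_1$. If period $t$ is the review of cycle $n$, let
\[
\hat\ell_t(i)=\frac{\ell_t(i)\,\ind{i\in U_n}}{x_n(i)+\gamma}.
\]
In all other periods, let $\hat\ell_t=0$. With $\logit p=\log\frac p{1-p}$, the update in every period is
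\begin{align}
\logit\tilde\pi_t(i)&=\logit\pi_t(i)-\eta\hat\ell_t(i)+\nu_t,\label{eq:step}\\
\pi_{t+1}&=(1-\beta)\tilde\pi_t+\sum_{u\ge1}\beta_u\pi_{t+1-u},\label{eq:mix}
\end{align}
where $\nu_t$ is the unique number for which $\tilde\pi_t\in\mathcal X$. Step \eqref{eq:step} is mirror descent with the binary entropy. Step \eqref{eq:mix} limits how quickly $\pi_t(i)$ can approach $0$ or $1$.

\subsection{Selection Rule}
The \emph{compensated point} is
\begin{equation}\label{eq:y}
y_t=\pi_t+\sum_{u\ge1}b_u(\pi_t-z_{t-u}).
\end{equation}
Its coordinates sum to $m$. We say that $x$ is \emph{close to} $\pi$ if $|x(i)-\pi(i)|\le\frac12\min\{\pi(i),1-\pi(i)\}$ for all $i$. If $y_t$ is close to $\pi_t$, then $y_t\in\mathcal X$.

\begin{algorithm}
\caption{DC-MD, after the initial transition}
\begin{algorithmic}[1]
\State $n\gets1$
\For{$t=1,2,\dots$}
\State If period $t$ is settled, declare it a review with probability $\lambda$
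\State Compute $\hat\ell_t$, then $\pi_{t+1}$ from \eqref{eq:step}--\eqref{eq:mix}, then $y_{t+1}$ from \eqref{eq:y}
\If{period $t$ is a review}
\State $x_{n+1}\gets y_{t+1}$ if $y_{t+1}$ is close to $\pi_{t+1}$, and $x_{n+1}\gets\pi_{t+1}$ otherwise
\State Draw $U_{n+1}$ with marginals $x_{n+1}$ and start the transition in period $t+1$
\State $n\gets n+1$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We will show that the fallback in line 6 is used with probability at most $T^{-3}$.

\section{Theoretical Guarantee}\label{sec:thm}
Throughout, $C$ denotes a universal constant that may change from line to line. We begin with the lower bounds, which hold even if each delay is revealed as soon as it is drawn.

\begin{proposition}[Minimax lower bounds]\label{prop:lb}
\textup{(a)} Let $m=1$, let all workers have the delay law $P$, and put
\[
G=\min\Big\{T,\ \sqrt{kT(1+\omega_T(P))}+(k\,\ce T^2)^{1/3}\Big\}.
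\]
Then $\Rs\ge G/(C\log T)$.

\textup{(b)} For all $m<k$ and all laws $P_1,\dots,P_k$, including in the uncommitted variant,
\[
\Rs\ge\frac{\sqrt T+(\min\{1,\ce\}\,T^2)^{1/3}}{C\log T}.
\]
\end{proposition}

The main result is the following upper bound.

\begin{theorem}[Regret of DC-MD]\label{thm:ub}
For a common delay law $P$, put $\omega=\omega_T(P)$ and $V=V_T(P)$. On every loss sequence, DC-MD satisfies
\[
\Regret(T)\le C\log(kT)\Big[\sqrt{mkT(1+m\omega)}+\big(m^2kT\,(cT+mV)\big)^{1/3}\Big].
\]
For worker-specific laws, the same bound holds with $\omega=\sum_j\omega_T(P_j)$ and $V=k\sum_jV_T(P_j)$.
\end{theorem}

Together, the two results determine the minimax regret.

\begin{theorem}[Minimax regret]\label{thm:main}
\textup{(a)} For $m=1$, any common delay law, and all $k\ge2$, $T\ge2$ and $c\ge0$,
\[
\frac{G}{C\log T}\le\Rs\le C\log(kT)\,G .
\]
\textup{(b)} Let $m<k$, and let every $P_j$ have mean at most $\bar\omega$. There is a constant $C'$, depending only on $(k,m,c,\bar\omega)$, such that in both variants of the model
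\[
\frac{\sqrt T+\ce^{1/3}T^{2/3}}{C'\log T}\le\Rs\le C'\log T\,\big(\sqrt T+\ce^{1/3}T^{2/3}\big).
\]
\end{theorem}

{\bf Explanation of regret.} The mean delay limits how often a position can be refilled, and this gives the square-root term. The cube-root term has the form known for switching costs, with $\ce$ as the fee. To see why, suppose that productivity changes once, at a uniformly random time. A replacement with delay $D$ is pending at that time with probability about $D/T$. If it is, about $D/2$ periods of waiting remain. Each replacement therefore carries an expected exposure of order $\E[(D\wedge T)^2]/T$. Theorem~\ref{thm:main} says that no pattern of repeated changes is substantially worse.

{\bf Heavy-tailed delays.} With finite means, a fixed fee $c>0$ already forces the exponent $2/3$. Setting $c=0$ isolates the effect of the delay.

\begin{corollary}\label{cor:tail}
Fix $m<k$, $c=0$, and laws $P_1,\dots,P_k$ with finite means.

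\textup{(a)} If $\max_jP_j(D>u)=\Theta(u^{-\alpha})$ for some $\alpha>1$, then
\[
\Rs=\tilde\Theta\big(T^{\max\{1/2,\ 1-\alpha/3\}}\big).
\]
\textup{(b)} $\Rs=T^{1/2+o(1)}$ if and only if every $P_j$ has finite moments of all orders below $3/2$.

\textup{(c)} If $\max_jP_j(D>u)=\Theta(1/(u\log^2u))$, then $\Rs=\tilde\Theta(T^{2/3})$.
\end{corollary}

A single worker with a heavy-tailed delay thus sets the exponent for the whole pool. Postponing the choice of the outgoing worker does not improve it.

\section{Concluding Remarks}\label{sec:end}
When productivity is arbitrary and delay laws are known, a random hiring delay is worth a fee of $\E[(D\wedge T)^2]/T$ per replacement, in addition to its effect on the square-root term. Managing the rare long waits can therefore matter more than reducing the average wait.

Two questions remain open. DC-MD uses the delay law both to compute its weights and to simulate delays for retained seats, and we do not know whether moment bounds alone suffice for the same rates. Also, for $m\ge2$ our bounds are not tight in $k$, $m$, $c$ and $\bar\omega$.

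\appendix
\bigskip
\noindent{\Large Appendices: Proofs}

\section{Notation and Structure for Proofs}
In Appendices \ref{app:dec}--\ref{app:feas} we assume a common delay law and $\lambda\ge1/T$. Fix a best team $A^*$ and let $v=\one_{A^*}$ be its indicator vector.

The initial transition contributes at most $m\omega_1+cm$ to the regret. We condition on its length, which is independent of $U_1$, and reset the clock. We then analyze $T$ further periods, with zero losses after the true horizon. This can only overcount the fees. Sums over $t$ run from $1$ to $T$.

Let $F_t$ indicate that period $t$ is settled, and let $\tau_n$ be the review of cycle $n$. Put $r_1=1$ and $r_{n+1}=\tau_n+1$. By construction, $x_n$ is always close to $\pi_{r_n}$.

Let $\F_t$ be generated by $F_1,\dots,F_t$, the review coins before period $t$, and the teams $U_n$ with $\tau_n<t$. Then $\pi_t$, $y_t$ and $z_t$ are $\F_t$-measurable. The coins and seat delays are independent of the randomness used to draw teams. So if $t$ is settled, then given $\F_t$ the current team has marginals $z_t$ and is independent of the review coin. Consequently,
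\begin{equation}\label{eq:mom}
\E[\hat\ell_t(i)\mid\F_t]=\lambda F_t\,\frac{\ell_t(i)z_t(i)}{z_t(i)+\gamma}\le\lambda,\qquad
\E[\hat\ell_t(i)^2\mid\F_t]\le\frac{\lambda F_t}{z_t(i)+\gamma}.
\end{equation}
For any bounded $\F_t$-measurable variables $Q_t$, we also have
\begin{equation}\label{eq:thin}
\E\sum_tF_tQ_t=\frac1\lambda\,\E\sum_{n:\tau_n\le T}Q_{\tau_n}.
\end{equation}
Finally, define $\Len(\pi)=\sum_{t=1}^{T-1}\|\pi_{t+1}-\pi_t\|_1$, and likewise $\Len(y)$ and $\Len(z)$. Put
\[
\rho=\sum_jw_j=\lambda\omega_1\le2^{-11},\qquad M=1+\sum_{u\ge1}b_u=\frac1{a(T)}.
\]

Appendix~\ref{app:dec} reduces the regret to that of the reference point plus two tracking errors. Appendix~\ref{app:ref} bounds the former, and Appendix~\ref{app:feas} bounds the latter.

\section{Decomposing the Regret}\label{app:dec}
\begin{lemma}[Size of the weights]\label{lem:env}
We have $1\le M\le1/(1-\rho)$, $\sum_u\bar b_u\le2\rho$, and $\sum_uu\bar b_u\le2\lambda\omega_2$. Hence
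\begin{equation}\label{eq:beta}
\beta\le\frac1{8H},\qquad \sum_uu\beta_u\le\frac12.
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{eq:renewal} gives $1-\rho\le a(u)\le1$. Let $d_0=1$ and $d_u=a(u)-a(u-1)$. Differencing \eqref{eq:renewal} gives $d_u=-\sum_{j=1}^uw_jd_{u-j}$ for $u\ge1$. Therefore $|d_u|\le\sum_{n\ge1}w^{*n}(u)$, where $w^{*n}$ is the $n$-fold convolution.

If $n$ positive integers sum to $u$, one of them is at least $\lceil u/n\rceil$. Since $w$ is nonincreasing, $w^{*n}(u)\le n\rho^{n-1}w_{\lceil u/n\rceil}$. Also $|b_u|\le|d_u|/(1-\rho)^2$. The resulting bound on $|b_u|$ is nonincreasing in $u$, so
\[
\bar b_u\le(1-\rho)^{-2}\sum_{n\ge1}n\rho^{n-1}w_{\lceil u/n\rceil}.
\]
Now $\sum_uw_{\lceil u/n\rceil}=n\rho$ and $\sum_uu\,w_{\lceil u/n\rceil}\le n^2\sum_jjw_j\le n^2\lambda\omega_2$. Both claims follow, because $(1-\rho)^{-2}\sum_nn^3\rho^{n-1}\le2$. For \eqref{eq:beta}, use $256\rho\le1/8$ and $H\ge512\lambda\omega_2$.
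\end{proof}

Define the tracking errors
\[
\Gamma_1=\sum_{n:\tau_n<T}\|x_{n+1}-x_n\|_1,\qquad \Gamma_2=\sum_{n:\tau_n\le T}\|x_n-y_{\tau_n}\|_1.
\]

\begin{lemma}[Intermediate workforces]\label{lem:trans}
$\E\sum_t\ip{\one_{A_t}-z_t}{\ell_t}\le\omega_1\E\Gamma_1$.
\end{lemma}
\begin{proof}
Let $\mathcal S$ consist of all review coins and the sorted seat delays of every transition. The team draws depend on the seat delays only through their maxima. So, given $\mathcal S$ and all teams, the delays of a transition are assigned to its seats in uniformly random order. Moreover, $\E[\one_{U_n}\mid\mathcal S]=\E[x_n\mid\mathcal S]$.

In a settled period, this gives $\E[\one_{A_t}-z_t\mid\mathcal S]=0$. Now let $t$ lie in the transition from $U_n$ to $U_{n+1}$, and let $f_t$ be the fraction of seats whose delay has elapsed. Given $\mathcal S$ and the teams, the mean of $\one_{A_t}$ is $(1-f_t)\one_{U_n}+f_t\one_{U_{n+1}}$. Hence
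\[
\E[\one_{A_t}-z_t\mid\mathcal S]=f_t\,\E[x_{n+1}-x_n\mid\mathcal S].
\]
A transition of length $\bar D_n$ thus contributes at most $\E[\ind{\tau_n<T}\bar D_n\|x_{n+1}-x_n\|_1]$. The length $\bar D_n$ has mean $\omega_1$ and is independent of $(\tau_n,x_n,x_{n+1})$.
\end{proof}

\begin{lemma}[Renewal identity]\label{lem:id}
For $1\le t\le T$,
\begin{equation}\label{eq:id}
\E[z_t-v]=\E\Big[F_t\Big(z_t-v+\sum_{u=1}^{t-1}b_u(z_{t-u}-v)\Big)\Big].
\end{equation}
Consequently,
\[
\E\sum_t\ip{z_t-v}{\ell_t}\le M\,\E\sum_tF_t\ip{\pi_t-v}{\ell_t}+\frac{\E\Gamma_2}\lambda+2m\lambda\omega_2 .
\]
\end{lemma}
\begin{proof}
Let $\Delta_1=z_1-v$, and let $\Delta_s=z_s-z_{s-1}$ for $s\ge2$. The increment $\Delta_s$ is $\F_s$-measurable and vanishes unless $s$ is settled. On that event, $\E[F_t\mid\F_s]=a(t-s)$ for $t\ge s$. Hence $\E\Delta_s=\E[F_t\Delta_s]/a(t-s)$. Sum over $s\le t$, write $1/a(t-s)=1+\sum_{u=1}^{t-s}b_u$, and exchange the sums. This gives \eqref{eq:id}.

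By \eqref{eq:y},
\[
z_t-v+\sum_{u\ge1}b_u(z_{t-u}-v)=M(\pi_t-v)+(z_t-y_t).
\]
The left side differs from the bracket in \eqref{eq:id} by $\sum_{u\ge t}b_u(x_1-v)$. Since $|\ip{x_1-v}{\ell_t}|\le m$, these terms contribute at most $m\sum_uu\bar b_u\le2m\lambda\omega_2$ over all $t$. Finally, $\E\sum_tF_t\|z_t-y_t\|_1=\E\Gamma_2/\lambda$ by \eqref{eq:thin}.
\end{proof}

\section{Bounding the Regret of the Reference Point}\label{app:ref}
Write $g_t(i)=\eta\hat\ell_t(i)$. Then $0\le g_t(i)\le\eta/\gamma=1/\Lambda\le1/8$.

\begin{lemma}[One step]\label{lem:step}
We have $0\le\nu_t\le1/\Lambda$ and $\E[\nu_t\mid\F_t]\le2\eta\lambda$. For every $i$,
\[
\tilde\pi_t(i)\ge e^{-g_t(i)}\pi_t(i),\qquad 1-\tilde\pi_t(i)\ge e^{-\nu_t}(1-\pi_t(i)).
\]
Moreover, $\E\Len(\pi)\le4m\eta\lambda T$.
\end{lemma}
\begin{proof}
Let $\varsigma$ be the inverse of $\logit$. It is increasing and $\sum_i\tilde\pi_t(i)=\sum_i\pi_t(i)$, so $0\le\nu_t\le\max_ig_t(i)$. The displayed inequalities follow because $\log\varsigma$ and $\log(1-\varsigma)$ are $1$-Lipschitz.

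By the mean value theorem, $0=\sum_i\varsigma'(\theta_i)(\nu_t-g_t(i))$ for some $\theta_i$ within $1/\Lambda$ of $\logit\pi_t(i)$. The function $\log\varsigma'$ is also $1$-Lipschitz. Therefore
\[
\nu_t\le e^{2/\Lambda}\,\frac{\sum_i\pi_t(i)(1-\pi_t(i))\,g_t(i)}{\sum_i\pi_t(i)(1-\pi_t(i))},
\]
and \eqref{eq:mom} gives the bound on the conditional mean.

Next, $\|\tilde\pi_t-\pi_t\|_1=2\sum_i(\pi_t(i)-\tilde\pi_t(i))^+\le2\ip{\pi_t}{g_t}$. So \eqref{eq:mix} gives $\E\|\pi_{t+1}-\pi_t\|_1\le2m\eta\lambda+2m\beta$. By \eqref{eq:beta}, $\beta\le\eta\lambda$.
\end{proof}

\begin{lemma}[Reference regret]\label{lem:ref}
$\E\sum_tF_t\ip{\pi_t-v}{\ell_t}\le16m\Lambda H+6\gamma kT$.
\end{lemma}
\begin{proof}
Consider the nonnegative convex function
\[
\Phi(\pi)=-\sum_{i\in A^*}\log\pi(i)-\sum_{i\notin A^*}\log(1-\pi(i)).
\]
Put $\Phi_t=\Phi(\pi_t)$ and $\tilde\Phi_t=\Phi(\tilde\pi_t)$. For $t\le1$ we have $\Phi_t=\Phi_1\le m\log(ek/m)\le m\Lambda$.

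\emph{The mirror step.} In the coordinates $\theta_i=\logit\pi(i)$, we have $\Phi=\sum_i\log(1+e^{\theta_i})-\sum_{i\in A^*}\theta_i$. As a function of a common shift of all $\theta_i$, this is convex with derivative $\sum_i\pi(i)-m$. So the shift $\nu_t$ in \eqref{eq:step} minimizes it. Comparing with the zero shift gives
\begin{align}
\tilde\Phi_t-\Phi_t&\le\sum_i\log\big(1-\pi_t(i)+\pi_t(i)e^{-g_t(i)}\big)+\ip v{g_t}\notag\\
&\le-\ip{\pi_t-v}{g_t}+\frac12\sum_i\pi_t(i)g_t(i)^2.\label{eq:md}
\end{align}

\emph{The mixing step.} By convexity, $\Phi_{t+1}\le(1-\beta)\tilde\Phi_t+\sum_u\beta_u\Phi_{t+1-u}$. Equivalently,
\[
(1-\beta)(\Phi_t-\tilde\Phi_t)\le\Phi_t-\Phi_{t+1}+\sum_u\beta_u(\Phi_{t+1-u}-\Phi_t).
\]
Since $\Phi\ge0$, telescoping gives $\sum_t(\Phi_{t+1-u}-\Phi_t)\le(u-1)\Phi_1$. With \eqref{eq:beta}, we obtain
\begin{equation}\label{eq:tel}
\sum_t(\Phi_t-\tilde\Phi_t)\le\frac{3/2}{7/8}\,\Phi_1\le2m\Lambda .
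\end{equation}

\emph{Expectations.} Let $Q_t=\sum_i\pi_t(i)/(z_t(i)+\gamma)$. By \eqref{eq:mom},
\[
\lambda F_t\ip{\pi_t-v}{\ell_t}\le\E[\ip{\pi_t-v}{\hat\ell_t}\mid\F_t]+\lambda\gamma F_tQ_t .
\]
Combining this with \eqref{eq:md}, \eqref{eq:tel} and the second bound in \eqref{eq:mom} yields
\[
\E\sum_tF_t\ip{\pi_t-v}{\ell_t}\le\frac{2m\Lambda}{\eta\lambda}+\Big(\gamma+\frac\eta2\Big)\E\sum_tF_tQ_t .
\]
Since $x_n\ge\pi_{r_n}/2$ in every coordinate, $Q_{\tau_n}\le2k+\|\pi_{\tau_n}-\pi_{r_n}\|_1/\gamma$. The intervals $[r_n,\tau_n]$ are disjoint. Hence \eqref{eq:thin} and Lemma~\ref{lem:step} give
\[
\E\sum_tF_tQ_t\le2kT+\frac{\E\Len(\pi)}{\lambda\gamma}\le2kT+\frac{4mT}\Lambda\le3kT .
\]
It remains to use $\eta\lambda=1/(8H)$ and $\eta\le\gamma$.
\end{proof}

\section{Feasibility of the Compensation}\label{app:feas}
Let $\mathcal G$ be the following event: for each of the $k+1$ sequences $\zeta_t=g_t(i)$ and $\zeta_t=\nu_t$, the sum of $\zeta_t$ over any $H$ or fewer consecutive periods of $[T]$ is at most $1$.

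\begin{lemma}\label{lem:good}
$\Pp(\mathcal G^c)\le T^{-3}$.
\end{lemma}
\begin{proof}
Each sequence satisfies $0\le\Lambda\zeta_t\le1$ and $\E[\zeta_t\mid\F_t]\le2\eta\lambda=1/(4H)$. Thus
\[
\E[e^{\Lambda\zeta_t}\mid\F_t]\le1+(e-1)\frac{\Lambda}{4H}\le e^{\Lambda/(2H)}.
\]
By Markov's inequality, the sum over a given window exceeds $1$ with probability at most $e^{-\Lambda/2}=(kT)^{-4}$. Take a union bound over the $k+1$ sequences and the at most $T$ maximal windows.
\end{proof}

\begin{lemma}[No fallback]\label{lem:feas}
On $\mathcal G$, the point $y_t$ is close to $\pi_t$ for every $t\in[T]$.
\end{lemma}
\begin{proof}
Fix $i$. Let $(p_t,q_t,\zeta_t)$ be either $(\pi_t(i),z_t(i),g_t(i))$ or $(1-\pi_t(i),1-z_t(i),\nu_t)$, and set $\zeta_t=0$ for $t\le0$. It suffices to show that $|y_t(i)-\pi_t(i)|\le p_t/2$ in both cases. By \eqref{eq:mix} and Lemma~\ref{lem:step}, every integer $s<T$ satisfies
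\begin{equation}\label{eq:rec}
p_{s+1}\ge(1-\beta)e^{-\zeta_s}p_s+\sum_u\beta_up_{s+1-u}.
\end{equation}

\emph{Step 1: if $[r,s)$ contains no review, then $p_s\ge p_r/2$.} Let $\xi$ be a random step that equals $1$ with probability $1-\beta+\beta_1$ and equals $u\ge2$ with probability $\beta_u$. Let $h_j$ be the probability that a walk from $0$ with i.i.d.\ such steps visits $j$. Since $\zeta$ vanishes on $[r,s)$, induction in \eqref{eq:rec} gives $p_{r+j}\ge h_jp_r$ for $j\le s-r$. Decomposing according to the last visit before $j$,
\[
1-h_j=\sum_{l=1}^jh_{j-l}\Pp(\xi>l)\le\E\xi-1\le\sum_uu\beta_u\le\frac12 .
\]

\emph{Step 2: $q_s\le8p_s$ for all $s\le T$.} This is clear for $s\le0$. Otherwise $z_s=x_n$ for the current cycle $n$, and closeness gives $q_s\le\frac32p_{r_n}$. The interval $[r_n,s)$ contains at most one review, namely $\tau_n$. Across that review, \eqref{eq:rec} loses at most the factor $(1-\beta)e^{-1/\Lambda}\ge\frac34$. Applying Step 1 on each side of it gives $p_s\ge\frac3{16}p_{r_n}$.

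\emph{Step 3: on $\mathcal G$, $\sum_u\bar b_up_{t-u}\le(8\rho+\frac1{32})p_t$.} The product of $(1-\beta)e^{-\zeta_s}$ over $H$ or fewer consecutive periods is at least $\frac78e^{-1}\ge\frac14$. Hence $p_t\ge p_{t-u}/4$ for $u\le H$, and the terms with $u<H$ sum to at most $8\rho\,p_t$. Unrolling \eqref{eq:rec} for $H$ steps and using that $\beta_u$ is nonincreasing,
\[
p_t\ge\frac14\sum_{j=0}^{H-1}\sum_{u\ge1}\beta_up_{t-j-u}\ge\frac H4\sum_{u\ge H}\beta_up_{t-u}=32\sum_{u\ge H}\bar b_up_{t-u}.
\]

Steps 2 and 3 now give
\[
|y_t(i)-\pi_t(i)|\le\sum_u\bar b_u(p_t+q_{t-u})\le\Big(66\rho+\frac14\Big)p_t\le\frac{p_t}2.\qedhere
\]
\end{proof}

\begin{lemma}[Tracking errors]\label{lem:track}
$\E\Gamma_1$ and $\E\Gamma_2$ are each at most $8m\eta\lambda T+3m/T^2$.
\end{lemma}
\begin{proof}
On $\mathcal G$, Lemma~\ref{lem:feas} gives $x_n=y_{r_n}$ whenever $r_n\le T$. Therefore $\Len(z)\le\Gamma_1\le\Len(y)$ and $\Gamma_2\le\Len(y)$. Since $y_t=M\pi_t-\sum_ub_uz_{t-u}$, and $z_t$ is constant for $t\le1$,
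\[
\Len(y)\le M\Len(\pi)+2\rho\Len(z)\le M\Len(\pi)+2\rho\Len(y).
\]
Thus $\Len(y)\le2\Len(\pi)$ on $\mathcal G$. On every sample path $\|y_t\|_1\le2m$, so both errors are at most $3mT$. Apply Lemmas \ref{lem:step} and~\ref{lem:good}.
\end{proof}

\section{Proof of the Regret Bound}
\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By Remark~\ref{rem:het}, we may assume a common law. First let $\lambda\ge1/T$. The expected fees after the initial transition are at most $cm\lambda T$. Combine Lemmas \ref{lem:trans}, \ref{lem:id}, \ref{lem:ref} and~\ref{lem:track}, using $M\le2$ and $\omega_1\le1/\lambda\le T$. This gives
\[
\Regret(T)\le m\omega_1+cm(1+\lambda T)+32m\Lambda H+12\gamma kT+16m\eta T+6m+2m\lambda\omega_2 .
\]
The parameter choices imply
\[
mH\le2\sqrt{mkT/\lambda}+512m\lambda\omega_2,\qquad \eta kT\le\sqrt{mkT/\lambda},\qquad m(1+\omega_1)\le\sqrt{mkT/\lambda}.
\]
Hence
\begin{equation}\label{eq:lam}
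\Regret(T)\le C\Lambda\Big[\sqrt{mkT/\lambda}+m\lambda(\omega_2+cT)\Big].
\end{equation}
If $\lambda<1/T$, the policy keeps $A_0$ and has regret at most $mT\le\sqrt{mkT/\lambda}$, so \eqref{eq:lam} still holds.

By the definition of $\lambda$, the bracket in \eqref{eq:lam} is at most
\[
2^6\sqrt{mkT(1+\omega_1)}+2\big(m^2kT(\omega_2+cT)\big)^{1/3}.
\]
Finally, $\omega_1\le m\omega$ and $\omega_2\le mV$.
\end{proof}

\section{Proof of Lower Bounds}
Fix a policy and let $R$ be its worst-case regret. On a random loss sequence, its expected regret against any team is at most $R$.

Fix a worker $j$. Give $m-1$ other workers zero loss throughout, and call the remaining $k-m+1\ge2$ workers \emph{regular}. Let $N_t\ge1$ be the number of active regular workers in period $t$. Every comparator below consists of the zero-loss workers and one regular worker.

We use the multi-scale random walk of \citet{ddkp}. Let $L=\lfloor\log_2T\rfloor+1$, and let $\pa(t)$ be $t$ minus the largest power of two that divides $t$. Every $t\in[T]$ reaches $0$ in at most $L$ applications of $\pa$. Every period lies in at most $L$ of the intervals $(\pa(t),t]$, because the intervals of a given length are disjoint.

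Let $\xi_t$ and $\xi_{t,i}$ be independent $N(0,\sigma^2)$ variables with $\sigma^2=2^{-10}/(L+1)$. For a parameter $\theta$ and each regular worker $i$, define
\[
W_0=\tfrac34,\qquad W_t=W_{\pa(t)}+\xi_t,\qquad Y_t(i)=W_t+\xi_{t,i}+\theta\,\ind{i=j},\qquad \ell_t(i)=\clip Y_t(i),
\]
where $\clip$ projects onto $[\frac12,1]$. Write $\Pp_\theta$ and $\E_\theta$ for this instance. Given $W_t$ and $A_t$, the expected loss of a regular worker $i$ is $\phi(W_t+\theta\ind{i=j})$. Here $\phi(w)=\E\clip(w+\xi_{t,i})$ is nondecreasing and at least $\frac12$.

Let $T_0=\lceil T/2\rceil$ and $Z=\sum_{t\le T_0}(N_t-1)$. Let $S_j$ be the number of requests with incoming worker $j$ in periods $1,\dots,T_0$, and let $S$ be the number of all requests in those periods. Under $\Pp_0$, the expected excess loss in period $t$ is $\E_0[(N_t-1)\phi(W_t)]\ge0$. Hence
\begin{equation}\label{eq:null}
\E_0Z\le2R,\qquad c\,\E_0S\le R .
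\end{equation}

\begin{lemma}[Learning requires replacements]\label{lem:info}
With $B=1+\E_0S_j+\E_0Z$,
\[
R\ge\frac{2^{-10}\,T}{(L+1)\sqrt B}.
\]
\end{lemma}
\begin{proof}
Put $\epsilon=2^{-7}/((L+1)\sqrt B)\le\frac18$. Let $O_t$ indicate that $j$ is the only active regular worker in period $t$, and set $O_0=0$.

Under $\theta=-\epsilon$, compare with the team that contains $j$. The conditional expected excess loss in period $t$ is at least $(1-O_t)(\phi(W_t)-\phi(W_t-\epsilon))$. Under $\theta=\epsilon$, compare with a team that contains another regular worker. The conditional expected excess loss is then at least $O_t(\phi(W_t+\epsilon)-\phi(W_t))$.

Both differences of $\phi$ are at least $\epsilon\,\Pp(|W_t+\xi_{t,j}-\frac34|\le\frac18\mid W_t)$. By Chebyshev's inequality, the event in this expression fails with probability at most $64(L+1)\sigma^2=\frac1{16}$. Therefore
\begin{equation}\label{eq:two}
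2R\ge\epsilon\sum_{t\le T_0}\Big(\Pp_{-\epsilon}(O_t=0)+\Pp_\epsilon(O_t=1)-\frac18\Big).
\end{equation}

Consider the record of periods $1,\dots,T_0$ that consists of the policy's random seed, the delays, the values $\widetilde W_t=W_t+\theta O_t$, and the values $Y_t(i)$ of the active regular workers. The seed and the delays can be drawn in advance, independently of $\theta$. Together with the earlier entries, they determine $A_t$. Given this past, $\widetilde W_t$ is normal with mean $\widetilde W_{\pa(t)}+\theta(O_t-O_{\pa(t)})$ and variance $\sigma^2$. Given $\widetilde W_t$ as well, the recorded $Y_t(i)$ are independent normals with means $\widetilde W_t+\theta(\ind{i=j}-O_t)$ and variance $\sigma^2$. This last shift is nonzero only if $i=j$ and $N_t\ge2$. By the chain rule, the laws of the record satisfy
\[
\mathrm{KL}(\Pp_0\,\|\,\Pp_{\pm\epsilon})\le\frac{\epsilon^2}{2\sigma^2}\,\E_0\Big[\sum_{t\le T_0}\ind{O_t\ne O_{\pa(t)}}+Z\Big].
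\]

If $O$ changes from $0$ to $1$ in a period $t\ge2$, then either $j$ enters in period $t$ or $N_{t-1}\ge2$. So $O$ changes at most $2(1+S_j+Z)$ times by period $T_0$. Each change lies in at most $L$ of the intervals $(\pa(t),t]$. The divergence is therefore at most
\[
\frac{\epsilon^2(2L+1)B}{2\sigma^2}\le2^{10}(L+1)^2\epsilon^2B=\frac1{16}.
\]
By Pinsker's inequality, each of $\Pp_{\pm\epsilon}$ is within $\frac3{16}$ of $\Pp_0$ in total variation. Every summand in \eqref{eq:two} is then at least $\frac12$, and $R\ge\epsilon T/8$.
\end{proof}

\begin{lemma}[Delays act as fees]\label{lem:shock}
\textup{(a)} In both variants of the model, $V_T(P_j)\,\E_0S_j\le8TR$.

\textup{(b)} If $m=1$ and all workers have the law $P$, then in the original model
\[
V_T(P)\,\E_0S\le16TR,\qquad (1+\omega_T(P))\,\E_0S\le2T .
\]
\end{lemma}
\begin{proof}
(a) Draw $\tau$ uniformly from $[T]$, independently of everything else. Before period $\tau$, use the losses of $\Pp_0$. From period $\tau$ on, give worker $j$ loss $0$ and every other regular worker loss $1$. Compare with the team that contains $j$. The expected excess loss before $\tau$ is nonnegative. From $\tau$ on, it is nonnegative in every period and at least $1$ whenever $j$ is absent.

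Couple this run with the run under $\Pp_0$. The requests made in periods up to and including $\tau$ coincide, as do their delays. Consider a request for $j$ in the run under $\Pp_0$, made in a period $s\le T_0$ with delay $D$. Put
\[
D'=\min\{D,\,T+1-s\}\ge(D\wedge T)/2 .
\]
If $\tau=s+u$ with $0\le u<D'$, then $j$ is absent for at least $D'-u$ periods from $\tau$ on. Different requests for $j$ give disjoint ranges of $\tau$. Averaging over $\tau$, each request contributes at least $D'^2/(2T)\ge(D\wedge T)^2/(8T)$. A delay is independent of the decision to make its request, so $R\ge V_T(P_j)\,\E_0S_j/(8T)$.

(b) Repeat the argument, but let the worker who receives loss $0$ from period $\tau$ on be uniformly random and independent of the rest. At most one replacement is pending at a time, and its outgoing worker remains active throughout the delay. That worker has loss $1$ with probability at least $\frac12$. Every request therefore contributes at least $(D\wedge T)^2/(16T)$, which proves the first inequality.

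After a request in period $s$ with delay $D$, the next request occurs in period $s+D+1$ or later. So the values $1+(D\wedge T)$ of the $S$ requests sum to at most $T_0+T\le2T$. Taking expectations gives the second inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
(a) Here $Z=0$, and $\Pp_0$ does not depend on $j$. Choose $j$ with $\E_0S_j\le\E_0S/k$. If $\E_0S\le k$, Lemma~\ref{lem:info} gives $R\ge T/(C\log T)$. Otherwise it gives
\[
R^2\ge\frac{kT^2}{C\log^2T\cdot\E_0S}.
\]
By \eqref{eq:null} and Lemma~\ref{lem:shock}(b), we have $\E_0S\le2T/(1+\omega_T(P))$ and $\ce\,\E_0S\le17R$. Substituting each of these in turn yields
\[
R\ge\frac{\sqrt{kT(1+\omega_T(P))}}{C\log T},\qquad R\ge\frac{(k\,\ce T^2)^{1/3}}{C\log T}.
\]

(b) We may assume $R\le T$. Choose $j$ to maximize $V_T(P_j)$. Since $S_j\le T$, \eqref{eq:null} gives $B\le4T$, and Lemma~\ref{lem:info} gives $R\ge\sqrt T/(C\log T)$.

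If $\ce>0$, then \eqref{eq:null} and Lemma~\ref{lem:shock}(a) give $\E_0S_j\le9R/\ce$. Hence $B\le1+11R/\min\{1,\ce\}$. If $B\le2$, then $R\ge T/(C\log T)$. Otherwise $B\le22R/\min\{1,\ce\}$, and Lemma~\ref{lem:info} gives $R^3\ge\min\{1,\ce\}T^2/(C\log^2T)$.

None of the arguments for (b) uses the time at which the outgoing worker is chosen. They therefore cover the uncommitted variant.
\end{proof}

\section{Proofs of the Minimax Rates}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Proposition~\ref{prop:lb}(a), Theorem~\ref{thm:ub}, and the fact that keeping $A_0$ has regret at most $T$.

For (b), the upper bound is Theorem~\ref{thm:ub}, since DC-MD is feasible in both variants. For the lower bound, note that $V_T(P_j)\le\bar\omega T$. Thus $\ce\le c+\bar\omega$ and $\min\{1,\ce\}\ge\ce/(1+c+\bar\omega)$. Apply Proposition~\ref{prop:lb}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
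Put $V=\max_jV_T(P_j)$. By Theorem~\ref{thm:main}(b), $\Rs=\tilde\Theta(\sqrt T+(TV)^{1/3})$. Also
\[
V_T(P_j)=\sum_{u=1}^T(2u-1)P_j(D\ge u).
\]
In (a), this gives $V=\tilde\Theta(T^{\max\{0,2-\alpha\}})$. In (c), it gives $V=\Theta(T/\log^2T)$.

For (b), $\Rs=T^{1/2+o(1)}$ holds exactly when $V\le T^{1/2+o(1)}$. If all moments of order $p<3/2$ are finite, this follows from $V_T(P_j)\le T^{2-p}\,\E D^p$. Conversely, it implies $P_j(D\ge T)\le V/T^2\le T^{-3/2+o(1)}$, so all moments of order below $3/2$ are finite.
\end{proof}

\end{document}
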